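# Depth and Width Thresholds for Bad Local Minima in Gated Deep Networks

Claude

*Autonomous unpublished manuscript*

**We determine when depth and width remove all bad differentiable local minima from a deep leaky ReLU network whose units are each multiplied by a trainable affine function of the input. Without these gates, such minima exist at every depth and width. With them, for $m$ generic inputs in dimension $d_x$ and a fixed depth $H$, there is a threshold at $m\asymp d_x^{H+1}$. Below it, $O(m)$ parameters suffice for every differentiable local minimum to have zero loss, whatever the labels. Above it, bad differentiable local minima occur at every width. The positive result holds in every activation region and needs no regularizer, initialization scheme, or rank condition. For smooth gated networks, it covers all local minima, and randomized block coordinate descent reaches zero loss in $3H+1$ steps from any starting point. With skip connections, the guarantee depends on depth and width only through their product.**

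## 1 Introduction

A basic question about deep learning is whether a network that is large enough to fit its training data can still have poor local minima. Deep linear networks have none (Kawaguchi, 2016; Laurent & von Brecht, 2018). For nonlinear networks, Kawaguchi, Huang, and Kaelbling (2019) expressed the loss at a differentiable local minimum as the distance from the labels to a subspace that tends to grow with depth and width. This subspace depends on the local minimum, and they left open how to obtain a guarantee in advance without strong overparameterization.

For ordinary activations, size alone gives no such guarantee. Bad local minima persist in arbitrarily wide networks, both piecewise linear and smooth (Yun, Sra, & Jadbabaie, 2019; He, Wang, & Tao, 2020; Ding, Li, & Sun, 2022). The known positive results fall into the following groups.

- Some need at least as many units as samples (Nguyen & Hein, 2017; Nguyen, Mukkamala, & Hein, 2019; Liang, Sun, & Srikant, 2022).
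- Some reach a nearly optimal number of parameters but describe only part of the landscape: the vicinity of a random initialization (Montanari & Zhong, 2022; Bombari, Amani, & Mondelli, 2022) or most activation regions (Karhadkar, Murray, Tseran, & Montúfar, 2024).
- Some alter the objective. Soudry and Carmon (2016) perturb the activation slopes independently for each sample. An added exponential unit removes bad local minima (Liang, Sun, Lee, & Srikant, 2018) but may only move them to infinity (Kawaguchi & Kaelbling, 2020).
- Some treat one hidden layer with the quadratic activation (Du & Lee, 2018; Soltanolkotabi, Javanmard, & Lee, 2019), which can fit only $O(d_x^2)$ samples.

In this paper, we show that multiplicative gates make the desired guarantee true. Such gates are in common use, in gated linear units (Dauphin, Fan, Auli, & Grangier, 2017; Shazeer, 2020) and in polynomial networks (Chrysos et al., 2020). We prove that a deep gated network with a number of parameters proportional to the sample size has no bad differentiable local minimum, and we identify the depth that this requires. To our knowledge, this is the first result that covers every activation region of a deep nonlinear network, with the unmodified loss, at the optimal order of size.

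## 2 Preliminaries

**2.1 Problem Formulation.** The training set consists of inputs $x_1,\dots,x_m\in\mathbb R^{d_x}$ and a label vector $Y\in\mathbb R^m$. Let $X\in\mathbb R^{m\times(d_x+1)}$ have rows $X_i=(1,x_i^\top)$. We study

$$L(\theta)=\tfrac12\|\hat Y(\theta)-Y\|_2^2,\tag{2.1}$$

where $\hat Y(\theta)\in\mathbb R^m$ lists the predictions. A local minimum is *bad* if it is not global. For an activation with a kink at zero, we call $\theta$ *differentiable* if no preactivation on the training set is zero.

The inputs are *generic* if their $md_x$ coordinates satisfy no nontrivial polynomial equation with rational coefficients. This holds with probability one under any distribution with a density. We assume generic inputs throughout, except in corollary 2. The labels are arbitrary.

**2.2 Additional Notation.** We write $\odot$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $\|r\|_0$ for the number of nonzero entries of $r$. The sigmoid is $\varsigma(z)=1/(1+e^{-z})$. The leaky ReLU is $\sigma_\alpha(z)=\max(\alpha z,z)$, where $\alpha\le1$ and $\alpha\ne0$; it includes the absolute value and the identity. A map is *open* if it sends every neighborhood of every point onto a neighborhood of that point's image.

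## 3 Shallow Gated Networks

We begin with one hidden layer of $d$ gated linear units,

$$\hat Y(\theta)=\big(\sigma(XW)\odot XU\big)\mathbf 1,\qquad W,U\in\mathbb R^{(d_x+1)\times d}.\tag{3.1}$$

**3.1 Analysis of the Hessian.** Call $\theta$ *regular* if, at each preactivation $z$ on the training set, $\sigma$ is twice continuously differentiable near $z$ and $\sigma(z)\sigma'(z)\neq0$. For the sigmoid and softplus, every point is regular. For $\sigma_\alpha$ with $\alpha<1$, every differentiable point is regular.

**Proposition 1.** *If $d\,(d_x-\sqrt{2m})\ge m$, then at every regular critical point with $L(\theta)>0$, the Hessian of $L$ has a negative eigenvalue.*

This is the case $H=1$ of theorem 2, and the argument is short. Let $r=\hat Y-Y\neq0$. Because $\hat Y$ is linear in $U$, the loss is constant along a subspace of $U$-directions of codimension at most $m$. The mixed second derivative of $r^\top\hat Y$ in the two weight vectors of a unit has the form $X^\top\mathrm{diag}(s)X$, where $s$ has the same support as $r$. For generic inputs, it has rank greater than $d_x-\sqrt{2m}$, whatever the nonzero entries of $s$ are. Summed over the units, these ranks exceed $m$. Some flat direction therefore has a nonzero mixed derivative, and the Hessian is indefinite.

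**3.2 Nondifferentiable Local Minima.** When the activation has a kink, the restriction to differentiable points cannot be dropped.

**Proposition 2.** *Let $\sigma=\sigma_\alpha$ with $\alpha<1$, and let $m\ge5d_x+2$. For every $d\ge2$, there are labels for which the network in equation 3.1 has a bad nondifferentiable local minimum.*

The proof is in section B.2. Kinks were used to construct traps in ungated networks by Sharifnassab, Salehkaleybar, and Golestani (2020).

## 4 Deep Gated Networks

**4.1 Model and Notation.** A gated network of depth $H\ge1$ and width $d$ is given by

$$\Phi^{(0)}=X,\qquad \Phi^{(l)}=\sigma_\alpha\big(\Phi^{(l-1)}W^{(l)}\big)\odot XU^{(l)},\qquad \hat Y(\theta)=\Phi^{(H)}\mathbf 1.\tag{4.1}$$

Here $W^{(1)},U^{(1)},\dots,U^{(H)}\in\mathbb R^{(d_x+1)\times d}$ are the *input blocks*, and $W^{(2)},\dots,W^{(H)}\in\mathbb R^{d\times d}$. All $2H$ blocks are trained. If each $U^{(l)}$ vanishes outside its first row, equation 4.1 is an ordinary fully connected leaky ReLU network, with $U^{(H)}$ holding the output weights.

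We also allow a sum of $b\ge1$ such networks, called branches. This is a network of width $bd$ in which $W^{(2)},\dots,W^{(H)}$ are block diagonal. The fully connected case is $b=1$.

Near a differentiable point, $\hat Y$ agrees with the map $\hat Y_\Lambda$ obtained from the recursion

$$\Phi^{(l)}=\Lambda^{(l)}\odot\big(\Phi^{(l-1)}W^{(l)}\big)\odot XU^{(l)},\tag{4.2}$$

where $\Lambda^{(l)}\in\mathbb R^{m\times bd}$ records the slopes. The map $\hat Y_\Lambda$ is linear in each block separately.

**4.2 Theoretical Result.** Fix an integer $q$ with $2\le q\le H+1$, and put $\rho=\lfloor d_x/(4q)\rfloor$ and $a=\min(\rho,\lfloor d/4\rfloor)$. Our conditions on depth and width are

$$m\le4\rho^{\,q}\qquad\text{and}\qquad bd\Big(\frac{a}{3^{q+1}}-1\Big)>2Hm.\tag{4.3}$$

**Theorem 1.** *Assume condition 4.3, and let $\Lambda^{(1)},\dots,\Lambda^{(H)}$ be any matrices without zero entries.*

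*i. The map $\hat Y_\Lambda$ is open. More precisely, every neighborhood of every $\theta$ contains a point with the same predictions at which the Jacobian of $\hat Y_\Lambda$ has rank $m$.*

*ii. Fix any labels and any starting point. Let a step replace one block by a random minimizer of $\|\hat Y_\Lambda-Y\|_2$ over that block, drawn from any density on the affine space of minimizers. Take one step on each of the $2H$ blocks, and then one on each of the $H+1$ input blocks. Then $\hat Y_\Lambda=Y$ with probability one.*

**Corollary 1.** *Assume condition 4.3. For every $Y$, every differentiable local minimum of the network in equation 4.1 has $L(\theta)=0$. The same holds for every local minimum when $\alpha=1$, and for every local minimum of the smooth network*

$$\Phi^{(l)}=\varsigma\big(XV^{(l)}\big)\odot\big(\Phi^{(l-1)}W^{(l)}\big)\odot XU^{(l)},$$

*in which the matrices $V^{(l)}$ are trained as well.*

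The proofs are in appendix A. Since they rest on openness, the same local minima are global for any convex loss of the predictions.

**Remark 1.** Suppose that $m\le4\rho^q$ and $d_x\ge C_q$, where $C_q$ is a large constant depending only on $q$.

i. A fully connected network satisfies condition 4.3 once $d\ge C_q\max(\sqrt{Hm},\,Hm/d_x)$.

ii. If $d_x=O(\sqrt{Hm})$, then $b=\lceil C_qHm/d_x^2\rceil$ branches of width $d_x$ suffice. They contain $O_q(H^2m)$ parameters. For fixed depth this is optimal up to a constant, because a network with fewer than $m$ parameters fits only a null set of label vectors.

The first part of condition 4.3 is where depth helps, and width cannot take its place.

**Proposition 3.** *Let $\alpha<1$ and $m>\binom{d_x+H+1}{H+1}$. For every $b\ge1$ and $d\ge2$, there are labels for which the network in equation 4.1 has a bad differentiable local minimum.*

Take $q=H+1$ in corollary 1. For fixed $H$ and large $d_x$, the largest sample size at which widening removes all bad differentiable local minima is then $\Theta(d_x^{H+1})$. Each additional layer multiplies it by a factor of order $d_x$. Without gates, the construction behind proposition 3 is the known one (Yun et al., 2019; He et al., 2020), and it applies as soon as $m>d_x+1$, at every depth.

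A fixed feature map removes both genericity and the requirement on the input dimension.

**Corollary 2.** *Consider any $m$ distinct raw inputs in any dimension. Let $D=\lceil C\sqrt{Hm}\rceil$ for a sufficiently large absolute constant $C$, and replace each raw input $x$ by $\big(\varsigma(c_j\,\varsigma(v^\top x+v_0))\big)_{j=1}^D$, where $(v,v_0,c)$ is drawn from a density and then held fixed. With probability one, theorem 1 and corollary 1 hold for every fully connected gated network of depth $H$ and width $d\ge D$.*

**4.3 Proof Idea.** The Hessian argument of section 3.1 stops at $m\approx d_x^2$, and in a deep network the Hessian can vanish altogether. We use a dimension count instead.

Each block can be moved within an affine space of codimension at most $m$ without changing the predictions. Such loss-preserving perturbations of a local minimum are the device of Kawaguchi et al. (2019). After one move in each block, the parameters lie on no fixed variety of codimension greater than $2Hm$. We show that the critical set of $r^\top\hat Y_\Lambda$ has larger codimension than this, unless $r$ has few nonzero entries. A second round of moves deals with such sparse $r$.

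The codimension in question is controlled by the geometric rank of Kopparty, Moshkovitz, and Zuiddam (2020). The principle that polynomial maps of high rank have well-behaved fibers is known over algebraically closed fields (Kazhdan & Ziegler, 2020), and openness was used to study loss surfaces by Nouiehed and Razaviyayn (2022). The main work here is to bound the geometric rank for all $r$ at once and to carry that bound through the layers.

## 5 Deep Gated Networks with Skip Connections

In section 4, every layer has at least $m$ parameters. Skip connections allow the parameters to be spread over the layers.

**5.1 Model.** Let each layer of an ordinary deep network read the input, and let each unit reach the output through a gate:

$$\Psi^{(0)}=0,\qquad\Psi^{(l)}=\sigma\big(XW^{(l)}+\Psi^{(l-1)}V^{(l)}\big),\qquad \hat Y(\theta)=\sum_{l=1}^H\big(\Psi^{(l)}\odot XU^{(l)}\big)\mathbf 1.\tag{5.1}$$

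Every layer has width $d$, and all matrices are trained. Regular points are defined as in section 3.1.

**5.2 Theoretical Result.**

**Theorem 2.** *If $Hd\,(d_x-\sqrt{2m})\ge m$, then at every regular critical point of the network in equation 5.1 with $L(\theta)>0$, the Hessian of $L$ has a negative eigenvalue. In particular, with the sigmoid or softplus activation, every local minimum has zero loss.*

The proof is in section B.1. Width one is allowed. When $d\ll d_x\ll m\ll d_x^2$ and $Hd\approx m/d_x$, the network has $(2+o(1))m$ parameters, about twice the number needed for interpolation. The closest result for deep networks connects $m$ units to the output and excludes bad valleys, but not bad local minima (Nguyen et al., 2019). Theorem 2 uses about $m/d_x$ units. With a feature map as in corollary 2, of dimension $\lceil2\sqrt{2m}\rceil$, it uses $O(\sqrt m)$ units on any distinct inputs.

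## 6 Conclusion

For gated networks, depth and width give a guarantee on local minima that is known before training. Depth sets the sample size, of order $d_x^{H+1}$, up to which bad differentiable local minima can be removed. Within that range, a number of parameters proportional to the sample size removes them.

The results have limits. They require gates, and the corresponding statements are false without them. They exclude the plain ReLU, whose units can be inactive on a sample, and proposition 2 shows that kinks can still create traps. The arguments are algebraic, so they give no bounds on conditioning or on the running time of gradient descent, and theorem 1ii assumes exact arithmetic. A quantitative version of theorem 1 remains open.

## Appendix A: Proofs for Theorem 1 and Its Corollaries

We measure how special a point is by transcendence degree. For a countable field $\mathbb K\subset\mathbb C$ and $v\in\mathbb C^n$, define the *deficiency*

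$$\delta(v\mid\mathbb K)=n-\operatorname{trdeg}_{\mathbb K}\mathbb K(v).$$

The following properties are standard.

- **(D1)** $\delta(v,w\mid\mathbb K)=\delta(v\mid\mathbb K)+\delta(w\mid\mathbb K(v))$. Deficiency is unchanged by an invertible linear change of coordinates over $\mathbb K$.
- **(D2)** If $w\in\mathbb C^j$, then $\delta(v\mid\mathbb K)\le\delta(v\mid\mathbb K(w))\le\delta(v\mid\mathbb K)+j$.
- **(D3)** On a nonempty variety defined over $\mathbb K$, the minimum deficiency equals the codimension. On a real affine space defined over $\mathbb K$, almost every point attains this minimum.

We also use the fact that each additional homogeneous equation lowers the dimension of a Zariski closed cone by at most one.

The *geometric rank* of a complex multilinear form $T(v_1,\dots,v_n)$ is

$$\mathrm{GR}(T)=\operatorname{codim}\{(v_2,\dots,v_n):T(\cdot,v_2,\dots,v_n)=0\}.$$

For $n=2$, it is the matrix rank. For $n=1$, we set it to $0$ if $T=0$ and to $\infty$ otherwise. We recall its basic properties (Kopparty et al., 2020), with their reasons.

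- **(G1)** Let $T$ have coefficients in $\mathbb K$, and let $v$ range over the values of some, but not all, of its arguments. Then
$$\mathrm{GR}(T)=\min_v\big\{\delta(v\mid\mathbb K)+\mathrm{GR}(T(v,\cdot))\big\}.$$
When $v$ omits the first argument, this follows from D1 and D3. Leaving only two arguments free shows that any argument can serve as the first, which gives the general case.
- **(G2)** The forms with $\mathrm{GR}(T)\le j$ make up a closed cone defined over $\mathbb Q$. This is upper semicontinuity of fiber dimension at the origin.
- **(G3)** For $n\ge2$, restricting an argument to a subspace of codimension $c$ lowers GR by an amount between $0$ and $c$, since for the first argument it deletes $c$ homogeneous equations. GR is additive over direct sums, since the zero set is a product.

By G1, the cone $\{v:\mathrm{GR}(T(v,\cdot))\le j\}$ has codimension at least $\mathrm{GR}(T)-j$. If $\mathrm{GR}(T)\le j$, it has codimension at most $j$.

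Choose disjoint submatrices $X^{[1]},\dots,X^{[q]}$ of $X$, each consisting of $4\rho$ nonconstant columns. For $r\in\mathbb C^m$ and $1\le n\le q$, let

$$T^n_r(u_1,\dots,u_n)=\sum_{i=1}^m r_i\prod_{j=1}^n\big(X^{[j]}u_j\big)_i.$$

The first lemma shows that each additional factor multiplies the admissible sample size by $\rho$.

**Lemma 1.** *For $2\le n\le q$ and every $r\in\mathbb C^m$ with $\|r\|_0\le4\rho^n$, we have $\mathrm{GR}(T_r^n)\ge\min(\|r\|_0,\rho)$.*

**Proof.** We use induction on $n$. Put $s=\|r\|_0$, and delete the samples outside the support of $r$. If $s\le4\rho$, each $X^{[j]}$ has independent rows. In suitable coordinates, $T_r^n$ is then a direct sum of $s$ monomials, and its GR is $s$.

Let $s>4\rho$, and suppose that $\mathrm{GR}(T_r^n)\le\rho-1$. Write $A=X^{[n]}$ and $\mathbb K=\mathbb Q(X^{[1]},\dots,X^{[n-1]})$. Let $\kappa$ be the codimension of the cone

$$\Sigma=\{r'\in\mathbb C^s:\mathrm{GR}(T^{n-1}_{r'})\le\rho-1\},$$

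which is defined over $\mathbb K$. By G1, the cone $\{u\in\mathbb C^{4\rho}:r\odot Au\in\Sigma\}$ has codimension at most $\rho-1$. Choose $u_1,\dots,u_{3\rho}$ in it, each with deficiency at most $\rho-1$ over the field generated by $\mathbb K(A,r)$ and its predecessors. Each has transcendence degree greater than $3\rho$ over that field, so these vectors are linearly independent. Denote the tuple by $u$.

Genericity gives $\delta(A\mid\mathbb K)=0$. Hence, by D1 and D2,

$$\delta(A,u\mid\mathbb K(r))\le s+3\rho(\rho-1).$$

On the other hand, over $\mathbb K(r,u)$ the $3\rho$ vectors $r\odot Au_t$ are part of a linear coordinate system for $A$, and each lies in $\Sigma$. The left-hand side is therefore at least $3\rho\kappa$, and

$$3\rho(\kappa-\rho)<s.\tag{A.1}$$

If $n=2$, then $\Sigma$ is the kernel of $(X^{[1]})^\top$, so $\kappa=4\rho$. Equation A.1 gives $s>9\rho^2$, a contradiction.

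If $n\ge3$, let $s'=\min(s,4\rho^{n-1})\ge4\rho$. By induction, the intersection of $\Sigma$ with a coordinate subspace of dimension $s'$ contains only vectors with fewer than $\rho$ nonzero entries. Thus $\kappa\ge s'-\rho$. Equation A.1 gives $s>3\rho(s'-2\rho)\ge\rho s'\ge s$, again a contradiction. $\square$

The next lemma passes geometric rank through one layer.

**Lemma 2.** *Let $T_1,\dots,T_d$ be multilinear forms over $\mathbb K$ on the same spaces, with $\mathrm{GR}(T_k)\ge\gamma$ and $0<\gamma\le d$. Let $v_1,\dots,v_d$ be values for a fixed nonempty proper subset of the arguments, and define*

$$S(\xi,\cdot)=\sum_{k=1}^d\xi_k\,T_k(v_k,\cdot),\qquad\xi\in\mathbb C^d.$$

*Then $\mathrm{GR}(S)\ge\gamma/3$ or $\delta(v_1,\dots,v_d\mid\mathbb K)\ge d\gamma/6$.*

**Proof.** Suppose that $j=\mathrm{GR}(S)<\gamma/3$. The cone $\Xi=\{\xi:\mathrm{GR}(S(\xi,\cdot))\le j\}$ has codimension at most $j$, so any $j+1$ coordinates support a nonzero element of $\Xi$. Call $k$ *dependent* if some $\xi\in\Xi$ has $\xi_k=1$ and is otherwise supported on at most $j$ indices smaller than $k$. Then all but at most $j$ indices are dependent.

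Fix a dependent $k$ with its vector $\xi$, and put $S_0=\sum_{k'<k}\xi_{k'}T_{k'}(v_{k'},\cdot)$. The point $v_k$ lies in

$$Z=\{v:\mathrm{GR}(T_k(v,\cdot)+S_0)\le j\}.$$

Let $p$ be the number of arguments in $v$, and consider the closed cone

$$\hat Z=\{(v,t):\mathrm{GR}(T_k(v,\cdot)+t^pS_0)\le j\}.$$

If $Z_0$ is its section at $t=0$, then $\dim Z+1\le\dim\hat Z\le\dim Z_0+1$. By G1, $Z_0$ has codimension at least $\gamma-j$, and hence so does $Z$.

The variety $Z$ is defined over $\mathbb K(v_1,\dots,v_{k-1},\xi)$, and $\xi$ contributes at most $j$ numbers to this field. By D2 and D3,

$$\delta(v_k\mid\mathbb K(v_1,\dots,v_{k-1}))\ge\gamma-2j>\gamma/3.$$

Summing over the $d-j\ge d/2$ dependent indices proves the claim. $\square$

We now bound the geometric rank of the whole network.

**Lemma 3.** *Assume condition 4.3. If $\|r\|_0\ge a$, then $r^\top\hat Y_\Lambda$, viewed as a multilinear form in the $2H$ blocks, has geometric rank at least $bda/3^{q+1}$.*

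**Proof.** The form is a direct sum over the branches, so we may take $b=1$. By G3, we may restrict $W^{(1)}$ to read only $X^{[1]}$, and $U^{(l)}$ to read only $X^{[l+1]}$ for $1\le l\le q-1$. Define the backpropagated matrices

$$R^{(H)}=r\mathbf 1^\top,\qquad G^{(l)}=R^{(l)}\odot\Lambda^{(l)}\odot XU^{(l)},\qquad R^{(l-1)}=G^{(l)}(W^{(l)})^\top.$$

The gradient in $W^{(1)}$ is $(X^{[1]})^\top G^{(1)}$. Let $\mathbb K=\mathbb Q(X,\Lambda,r)$, and give the other blocks complex values whose total deficiency over $\mathbb K$ is less than $da/3^{q+1}$. By D3, it suffices to show that the gradient is nonzero. We reveal the blocks in the order $U^{(H)},W^{(H)},U^{(H-1)},\dots,U^{(1)}$. By D1, deficiencies found at different stages add up.

*Step 1: if $q\le H$, then $\operatorname{rank}G^{(q)}\ge a/2$.* Start with $a$ samples in the support of $r$. We discard samples so that, for the remaining ones, each row of $R^{(l)}$ has at least $d/2$ nonzero entries and the rows of $G^{(l)}$ are linearly independent. The first property holds for $l=H$.

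The rows $X_i$ of these samples are independent, so for $l\ge q$ the vectors $X_iU^{(l)}$ are part of a coordinate system for $U^{(l)}$. Reveal them one at a time. Discard $i$ if its row of $G^{(l)}$ lies in the span of the rows already kept. This event imposes at least $d/2-a\ge d/4$ independent linear conditions on $X_iU^{(l)}$.

For $l>q$, the kept rows of $G^{(l)}$ are independent, so the corresponding rows of $R^{(l-1)}$ are part of a coordinate system for $W^{(l)}$. Discard those with more than $d/2$ zeros.

Each discarded sample contributes at least $d/4$ to the deficiency. Since the total is less than $da/8$, at least $a/2$ samples remain.

*Step 2: descent to the first layer.* For an invertible diagonal $m\times m$ matrix $D$ over $\mathbb K$, define

$$S_D^l(\xi,u_1,\dots,u_l)=T^l_{DG^{(l)}\xi}(u_1,\dots,u_l),\qquad\gamma_l=\tfrac12\,3^{\,l-q}a.$$

We claim that $\mathrm{GR}(S^l_D)\ge\gamma_l$ for all such $D$ and all $1\le l\le\min(q,H)$.

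Suppose first that $q\le H$ and $l=q$. By G1, there is a $\xi$ for which $\mathrm{GR}(S_D^q)=\delta(\xi\mid\mathbb K(G^{(q)}))+j$, where $j=\mathrm{GR}(T^q_{DG^{(q)}\xi})$. If $j\ge\rho$, the claim holds. Otherwise lemma 1 gives $\|G^{(q)}\xi\|_0\le j$. Then $\xi$ has deficiency at least $\operatorname{rank}G^{(q)}-j$, and the claim follows from step 1.

For $l\le q-1$, let $u_k$ be the $k$th column of the restricted $U^{(l)}$, and let $D_k=D\operatorname{diag}(\Lambda^{(l)}_{\cdot,k})$. If $l<H$ and $w_k^\top$ is the $k$th row of $W^{(l+1)}$, then

$$S_D^l(\xi,\cdot)=\sum_k\xi_k\,S^{l+1}_{D_k}(w_k,\cdot,u_k).$$

If $l=H$, which occurs only when $q=H+1$, then

$$S_D^H(\xi,\cdot)=\sum_k\xi_k\,T^q_{D_kr}(\cdot,u_k).$$

In both cases, the forms on the right have GR at least $\gamma_{l+1}$ before substitution, by induction or by lemma 1. They are defined over the field generated by $\mathbb K$ and the blocks revealed earlier. Apply lemma 2 over that field. Its second alternative is impossible, because $d\gamma_{l+1}/6\ge d\gamma_2/6>da/3^{q+1}$. Thus $\mathrm{GR}(S_D^l)\ge\gamma_l$, which proves the claim.

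For $l=1$ and $D=I$, the claim says that $(X^{[1]})^\top G^{(1)}$ has positive rank. $\square$

Write $U^{(0)}=W^{(1)}$. For each $l\in\{0,\dots,H\}$, the $i$th prediction has the form $X_iU^{(l)}c_i^{(l)}$, where $c_i^{(l)}\in\mathbb R^{bd}$ depends only on the other blocks.

**Lemma 4.** *Assume condition 4.3. Fix $l$, and suppose that the blocks other than $U^{(l)}$ have deficiency at most $(2H-1)m$ over $\mathbb Q(X,\Lambda)$. If*

$$\sum_i r_i\,c_i^{(l)}X_i=c\,X_{i_0}$$

*for some $r\in\mathbb R^m$, $c\in\mathbb R^{bd}$, and $i_0$, then $r_{i_0}c^{(l)}_{i_0}=c$, and $r_ic_i^{(l)}=0$ for all $i\ne i_0$.*

**Proof.** The relation says that $r^\top\hat Y_\Lambda$, as a function of $U^{(l)}$, vanishes on the subspace $\{U:X_{i_0}U=0\}$, which has codimension $bd$. If $\|r\|_0\ge a$, then lemma 3, G3, and condition 4.3 show that the form restricted to this subspace has GR greater than $2Hm$. The other blocks then have deficiency greater than $2Hm$ over $\mathbb Q(X,\Lambda,r)$, which contradicts D2. Hence $\|r\|_0<a$. The relation thus involves at most $a$ rows of $X$, and these are linearly independent. $\square$

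**A.1 Proof of Theorem 1.** We start with statement ii. At each step, the minimizers form an affine space of codimension at most $m$. It is defined over the field generated by $X$, $\Lambda$, $Y$, and all earlier parameter values, which we call the past. By D3, with probability one, each new block has the minimum deficiency over the past. Assume that this is so.

After the first sweep, D1 and D2 show that any $2H-1$ of the current blocks have deficiency at most $(2H-1)m$ over $\mathbb Q(X,\Lambda)$. Hence lemma 4 applies from then on.

Consider a step of the second sweep, on $U^{(l)}$. Call sample $i$ *active* at this step if $c_i^{(l)}\neq0$. Lemma 4 has two consequences.

1. The linear functionals $U\mapsto X_iUc_i^{(l)}$ of the active samples are independent, so the step fits all active samples exactly. The prediction for an inactive sample is zero both before and after the step.
2. If $i$ is inactive, no nonzero functional $U\mapsto X_iUc$ lies in the span of those functionals. Thus $U\mapsto X_iU$ maps the space of minimizers onto $\mathbb R^{bd}$, and the new vector $z^{(l)}=X_iU^{(l)}$ has deficiency zero over the past.

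By the first consequence, a sample that is active at some step stays fitted afterward. Suppose that sample $i$ is inactive at all $H+1$ steps. Its final prediction is zero, and it equals

$$\sum_{k_1,\dots,k_H}z^{(0)}_{k_1}\prod_{l=1}^H\Lambda^{(l)}_{i,k_l}z^{(l)}_{k_l}\prod_{l=2}^HW^{(l)}_{k_{l-1},k_l},$$

where the sum is over paths through the network. By the second consequence, the entries of $z^{(0)},\dots,z^{(H)}$ are algebraically independent over $\mathbb Q(\Lambda,W^{(2)},\dots,W^{(H)})$. Distinct paths give distinct monomials, so every path must contain a zero entry of some $W^{(l)}$ with $l\ge2$.

However, each such block has deficiency at most $m$, so at most $m$ of its $bd^2$ trainable entries vanish. A uniformly random path meets a zero with probability at most $Hm/(bd^2)<1$. This contradiction shows that every sample is active at some step, which proves statement ii.

For statement i, run the same steps from $\theta$ with labels $Y=\hat Y_\Lambda(\theta)$. The current block is now always a minimizer, and minimizers of minimum deficiency are dense. We can therefore make the moves arbitrarily small, and small enough that every nonzero vector $c_i^{(l)}$ stays nonzero. At the final point $\theta'$, each sample $i$ has $c_i^{(l)}\ne0$ for some $l$.

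If $r$ annihilates the Jacobian at $\theta'$, lemma 4 with $c=0$ gives $r_ic_i^{(l)}=0$ for all $i$ and $l$, so $r=0$. Thus $\hat Y_\Lambda$ is a submersion at $\theta'$. Since $\hat Y_\Lambda(\theta')=\hat Y_\Lambda(\theta)$ and $\theta'$ is arbitrarily close to $\theta$, the map is open. $\square$

**A.2 Proof of Corollary 1.** In each case, $\hat Y$ agrees near the given local minimum with some $\hat Y_\Lambda$ whose multipliers are nonzero. For the sigmoid network, this holds after fixing the matrices $V^{(l)}$. By openness, $\hat Y(\theta)$ is a local minimizer of $y\mapsto\|y-Y\|_2^2$ on $\mathbb R^m$, so it equals $Y$. $\square$

**A.3 Proof of Corollary 2.** With probability one, the numbers $v^\top x_i$ are distinct. The functions $v_0\mapsto\varsigma(v^\top x_i+v_0)$ then have disjoint sets of complex poles, so they are linearly independent. A nonzero analytic function vanishes only on a null set. Hence the numbers $t_i=\varsigma(v^\top x_i+v_0)$ are almost surely linearly independent over $\mathbb Q$.

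It follows that distinct monomials in the quantities $e^{-c_jt_i}$ are exponential functions of $c$ with distinct frequency vectors. Each nonzero rational polynomial in these quantities is therefore nonzero for almost every $c$. There are countably many such polynomials, so the features $1/(1+e^{-c_jt_i})$ are almost surely generic. Condition 4.3 holds with $q=2$, $b=1$, and $d_x=D$ once $C$ is large. $\square$

## Appendix B: Proofs of the Remaining Statements

The next lemma is a dimension count of the kind used by Boumal, Voroninski, and Bandeira (2016) and by Du and Lee (2018).

**Lemma 5.** *If $s\in\mathbb R^m$ and $\|s\|_0\ge d_x$, then $X^\top\mathrm{diag}(s)X$ has rank greater than $d_x-\sqrt{2m}$.*

**Proof.** Let $A$ consist of the nonconstant columns of $X$, let $D=\mathrm{diag}(s)$, and let $\kappa$ be the corank of $A^\top DA$. The map $B\mapsto B^\top DB$ has derivative $E\mapsto E^\top DB+B^\top DE$. It is therefore a submersion into the symmetric matrices wherever $DB$ has full column rank, as is the case at $B=A$.

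Symmetric matrices of corank at least $\kappa$ form a variety of codimension $\kappa(\kappa+1)/2$. Its preimage within this open set has the same codimension and is defined over $\mathbb Q(s)$. By D2, D3, and genericity,

$$\kappa(\kappa+1)/2\le\delta(A\mid\mathbb Q(s))\le m.$$

Thus $\kappa<\sqrt{2m}$. $\square$

**B.1 Proof of Theorem 2 and Proposition 1.** Let $\theta$ be a regular critical point with $r=\hat Y-Y\ne0$. Stationarity in a column of $U^{(1)}$ gives $X^\top(r\odot\Psi^{(1)}_{\cdot,k})=0$. The entries of $\Psi^{(1)}$ are nonzero and any $d_x$ rows of $X$ are independent, so $\|r\|_0>d_x$.

Let $U$ and $W$ collect the matrices $U^{(l)}$ and $W^{(l)}$. With $r$ held fixed, let $B$ be the mixed second derivative of $r^\top\hat Y$ in $U$ and $W$. Order the units by layer. A unit does not depend on the weights of later units or of other units in its layer, so $B$ is block triangular. Its diagonal blocks are $X^\top\mathrm{diag}(r\odot\sigma'(z))X$, where $z$ is the unit's vector of preactivations. By lemma 5,

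$$\operatorname{rank}B>Hd\,(d_x-\sqrt{2m})\ge m.$$

The map $U\mapsto\hat Y$ is linear, and its kernel has codimension at most $m$. Hence there are $\dot U$ in this kernel and $\dot W$ with $B(\dot U,\dot W)\ne0$. For these directions,

$$\nabla^2L(\dot U,\dot U)=0,\qquad\nabla^2L(\dot U,\dot W)=B(\dot U,\dot W)\neq0.$$

The Hessian is therefore indefinite. $\square$

**B.2 Proof of Proposition 2.** Choose $w_0\ne0$, with entries in $\mathbb Q(x_1,\dots,x_{d_x})$, such that $X_iw_0=0$ for $i\le d_x$. By genericity, no other sample lies on this hyperplane. After a change of sign if needed, $P=\{i:X_iw_0>0\}$ has at least $2d_x+1$ elements.

Let $E$ be the span of the affine functions and their products with $x\mapsto(1,x^\top)w_0$. It has dimension $2d_x+1$, and by genericity its elements are determined by their values on $P$. We can therefore choose $(r_i)_{i\in P}$ with

$$\sum_{i\in P}r_i\,p(x_i)=-\frac{1+\alpha}{2}\sum_{i\le d_x}p(x_i)\qquad\text{for all }p\in E.$$

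Put $r_i=1$ for $i\le d_x$, and $r_i=0$ for the remaining samples. Define $g(w)=X^\top(r\odot\sigma_\alpha(Xw))$. This function is Lipschitz and vanishes on the ray through $w_0$. Near $w_0$, its first coordinate is

$$g_1(w)=\frac{1-\alpha}{2}\sum_{i\le d_x}|X_iw|,$$

which is at least a constant times the distance to that ray. Hence $u^\top g(w)\ge0$ for all $(u,w)$ near $(e_1,w_0)$.

Let $\theta$ give every unit the weights $(u,w)=(e_1,w_0)$, and set $Y=\hat Y(\theta)-r$. For nearby $\theta'$ with unit weights $(u_k,w_k)$,

$$L(\theta')-L(\theta)\ge r^\top\big(\hat Y(\theta')-\hat Y(\theta)\big)=\sum_ku_k^\top g(w_k)\ge0.$$

So $\theta$ is a local minimum. A single unit can reproduce its predictions. Adding a second unit $(-\epsilon e_1,w)$ with $g_1(w)>0$ lowers the loss for small $\epsilon>0$, so the minimum is bad. $\square$

**B.3 Proof of Proposition 3.** Let each input block of $\theta$ have first row $\mathbf 1^\top$ and all other rows zero, and let $W^{(l)}=I$ for $l\ge2$. Every preactivation equals one. Near $\theta$, the predictions are therefore the values of a polynomial of degree at most $H+1$ in $x$.

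By the assumption on $m$, some $r\ne0$ is orthogonal to the values of all such polynomials. With $Y=\hat Y(\theta)-r$, every nearby $\theta'$ satisfies

$$L(\theta')=\tfrac12\|r\|_2^2+\tfrac12\|\hat Y(\theta')-\hat Y(\theta)\|_2^2.$$

So $\theta$ is a differentiable local minimum.

Let $\tau$ be the $H$-fold composition of $\sigma_\alpha$. It has slope one on the positive axis and a different slope on the negative axis. Choose $w$ such that $X_iw$ is negative for exactly one sample in the support of $r$, by cutting off an extreme point. Since $r^\top X=0$, we have $r^\top\tau(Xw)\neq0$.

With $W^{(l)}=I$ for $l\ge2$, the network consists of independent chains of units. One chain can produce the constant vector $\hat Y(\theta)$, a second can produce $\epsilon\,\tau(Xw)$, and the rest can produce zero. A small $\epsilon$ of the appropriate sign gives a loss below $L(\theta)$. $\square$
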